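# Selection in sparse Laplacian shrinkage costs log p per effective degree of freedom, for every design and every graph

Claude

*Autonomous unpublished manuscript*

This paper considers regression with a graph Laplacian penalty when the variables and their adaptive weights are chosen from the data. Laplacian shrinkage can make the effective degrees of freedom of a fit far smaller than its number of variables, but the usual bounds charge $\log p$ for each selected variable. We prove that the whole search costs only $O(\log p)$ per effective degree of freedom. The bound holds simultaneously for all supports and all weights, with no condition on the design or the signed graph. It extends the risk inflation bound of subset selection to Laplacian shrinkage, at the same optimal order. Adding the lasso or MCP to a Laplacian penalty can lose a factor $p/\log p$ against this bound. The bound is also impossible for quadratic penalties that link three coefficients at a time.

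Keywords and phrases: High-dimensional data, Laplacian matrix, Adaptive weight, Effective degrees of freedom, Oracle inequality.

## 1. INTRODUCTION

In many regression problems the predictors are strongly correlated, and a graph describes which coefficients should be similar. Li and Li [12, 13] combined the lasso with the Laplacian penalty of this graph. Hebiri and van de Geer [9] studied general $l_1+l_2$ penalties. Huang et al. [10] used the minimax concave penalty (MCP) in sparse Laplacian shrinkage (SLS). Chen and Yang [4] proposed AdaSLS, which updates adaptive weights at each iteration.

These methods are meant to let many related predictors act as a few parameters. Yet with $q$ nonzero coefficients, the squared error bound in [4] has order $q\log p/n$ under a restricted eigenvalue condition, as for the lasso without a graph. Li et al. [14], Tran, Wei and Donnat [18], and Ghosh and Mukherjee [8] obtained bounds that use the graph, through total variation or heat flow penalties. Their fast rates need eigenvalue conditions on the design and depend on compatibility factors or a spectral gap of the graph.

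If the support were known, the variance of Laplacian shrinkage would be controlled by its effective degrees of freedom, df, the trace of its hat matrix. This number can stay bounded while $q$ exceeds $n$. However, it ignores the cost of searching for the model [17]. For least squares, Foster and George [7] showed that the search inflates the risk by a factor of order $\log p$; see also Birgé and Massart [3]. Their argument counts models. It does not apply here, because exponentially many supports can have $\mathrm{df}\le2$.

In this paper we prove that the factor is still $O(\log p)$. For every design and every signed graph, the noise captured by a Laplacian fit is $O(\sigma^2(1+\mathrm{df})\log p)$, however its support and weights were chosen. The saving due to Laplacian shrinkage therefore survives variable selection under arbitrary correlation.

Section 2 gives the method and compares it with earlier work. Section 3 states the theorems, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

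## 2. LAPLACIAN SHRINKAGE WITH A DEGREES OF FREEDOM PENALTY

### 2.1 Model and method

We observe
$$y=f+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$
and a fixed $n\times p$ matrix $X$ with columns $X_j$, where $p\ge2$. The linear model is the case $f=X\beta$. Let $A=(a_{ij})$ be any symmetric adjacency matrix that does not depend on $y$. It may be computed from $X$. Its Laplacian is defined by
$$b^{\mathrm T}Lb=\sum_{i<j}|a_{ij}|\,(b_i-\operatorname{sign}(a_{ij})b_j)^2 .$$

For $\lambda\in[e^{-p},e^p]$ and $w\in[0,\infty]^p$, put
$$\operatorname{pen}_{\lambda,w}(b)=\lambda b^{\mathrm T}Lb+\sum_jw_jb_j^2,$$
where $w_j=\infty$ forces $b_j=0$. Minimizing $\|y-Xb\|^2+\operatorname{pen}_{\lambda,w}(b)$ gives a unique fitted vector $H_{\lambda,w}y$. Define
$$\mathrm{df}(\lambda,w)=\operatorname{tr}H_{\lambda,w}.$$

Taking $w=0$ on a set $S$ and $w=\infty$ elsewhere gives the oracle estimator of [10]. We then write $\mathrm{df}(\lambda,S)$. More generally, let $\hat b$ be a stationary point of
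$$\|y-Xb\|^2+\lambda b^{\mathrm T}Lb+\sum_j\rho_j(|b_j|),\tag{1}$$
with $\rho_j$ nondecreasing and differentiable on $(0,\infty)$. Then $X\hat b=H_{\lambda,w}y$, where $w_j=\rho_j'(|\hat b_j|)/(2|\hat b_j|)$ for $\hat b_j\ne0$ and $w_j=\infty$ otherwise. Thus the methods of [4, 10, 12] all select a member of this family.

We propose to select by the criterion
$$\operatorname{Crit}(b,\lambda,w)=\|y-Xb\|^2+\operatorname{pen}_{\lambda,w}(b)+\kappa\,\mathrm{df}(\lambda,w),\qquad\kappa=C_0\sigma^2\log p,\tag{2}$$
where $C_0$ is a sufficiently large absolute constant. No term counts the selected variables.

### 2.2 An iterative algorithm

The following iteration never increases (2).

Step 1: Fix $\lambda$ and a range $0<w_{\min}<w_{\max}<\infty$. Choose initial weights in this range.

Step 2: Compute $G=(X^{\mathrm T}X+\lambda L+\operatorname{diag}(w))^{-1}$ and $b=GX^{\mathrm T}y$.

Step 3: For the next coordinate $j$, update
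$$w_j\leftarrow w_j+\frac1{G_{jj}}\Big(\frac{\sqrt\kappa\,\|XGe_j\|}{|b_j|}-1\Big),$$
clipped to the range. Take $w_{\max}$ if $b_j=0$. Return to Step 2.

By the Sherman–Morrison formula, Step 3 minimizes (2) over $w_j$. We do not claim that the iteration finds a global minimum. For $L=0$ and $w\in\{0,\infty\}^p$, minimizing (2) is already best subset selection. Theorem 2 applies both to the global minimum and to the best of any list of fits, however the list was produced.

### 2.3 Comparison

Selection among ordered smoothers is nearly free [2, 11], but different supports are not ordered. Aggregation of general linear smoothers [5] competes with their exact risks and pays the logarithm of an inverse prior weight. For supports of size $q$, this payment has order $q\log(ep/q)$, even when df is bounded. We compete with the penalized approximation error and pay only $O((1+\mathrm{df})\log p)$.

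For a graph without edges, Theorem 1 follows from known results. A ridge hat matrix is the average of the projections onto a determinantal random set of columns, whose expected size is df [6]. The usual bound for projections then applies. With edges, the corresponding columns change with $w$, so there is no fixed list over which to take a union bound. This is the difficulty that our proof resolves.

## 3. THEORETICAL RESULTS

Throughout, $C$ denotes absolute constants that may change from line to line.

**Theorem 1.** *For every $X$, $A$ and $x\ge0$, with probability at least $1-e^{-x}$,*
$$\epsilon^{\mathrm T}H_{\lambda,w}\epsilon\le C\sigma^2\big\{(1+\mathrm{df}(\lambda,w))\log p+x\big\}$$
*simultaneously for all $\lambda\in[e^{-p},e^p]$ and $w\in[0,\infty]^p$.*

The noiseless version of (2) is
$$\mathcal R(b,\lambda,w)=\|f-Xb\|^2+\operatorname{pen}_{\lambda,w}(b)+\kappa\,\mathrm{df}(\lambda,w).$$

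**Theorem 2.** *For every $X$, $A$, $f$ and $x\ge0$, with probability at least $1-e^{-x}$, all triples $(b,\lambda,w)$ with finite penalty satisfy*
$$\big|\operatorname{Crit}-\|\epsilon\|^2-\mathcal R\big|\le\tfrac12\mathcal R+C\sigma^2(\log p+x).\tag{3}$$
*On this event, let $\mathcal C$ be any set of such triples, possibly depending on $y$. If $(\hat\beta,\hat\lambda,\hat w)$ minimizes (2) over $\mathcal C$ to within $\sigma^2$, then*
$$\|X\hat\beta-f\|^2\le\mathcal R(\hat\beta,\hat\lambda,\hat w)\le3\inf_{\mathcal C}\mathcal R+C\sigma^2(\log p+x).\tag{4}$$

**Corollary 1.** *Let $f=X\beta$, and let $\mathcal C$ contain all triples.*

*(a) If $\beta$ has support $S$, then*
$$E\|X(\hat\beta-\beta)\|^2\le C\inf_\lambda\big\{\lambda\beta^{\mathrm T}L\beta+\sigma^2(1+\mathrm{df}(\lambda,S))\log p\big\}.$$

*(b) Let $\beta$ have a proper Gaussian prior with density proportional to $\exp\{-\operatorname{pen}_{\lambda,w}(\beta)/(2\sigma^2)\}$ on the coordinates with finite weight. The Bayes prediction risk of an oracle who knows $(\lambda,w)$ is $\sigma^2\mathrm{df}(\lambda,w)$. The risk of $\hat\beta$ is at most $C\sigma^2(1+\mathrm{df}(\lambda,w))\log p$.*

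The factor $\log p$ cannot be improved, already for $L=0$ and orthogonal $X$ [7].

To prove Theorem 1, we suppose that it fails and condition on the failure event. This makes the offending weights random. Each choice of weights represents the columns of $X$ by an electrical flow on the graph. We join the flows of independent copies by cutoff functions, and this forces many copies to share their leading directions. After those directions are projected out, the same construction bounds the remaining noise.

The cutoffs follow the truncation method of Maz'ya [15] and IMS localization [16]. Repeated conditioning against a bounded potential is in the spirit of correlation rounding [1].

## 4. EXAMPLES

### 4.1 Correlated modules

Suppose $\|X_j\|^2=n$, and $S$ consists of $g$ disjoint modules with $q$ variables in total. Suppose each module induces a subgraph with positive weights and Laplacian spectral gap at least $\gamma$. Suppose also that $X_i^{\mathrm T}X_j/n\ge r$ within modules. The modules are unknown, and the rest of the graph and design is arbitrary.

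Let $\Pi$ project onto the vectors that are constant on each module. Then $L_{SS}\succeq\gamma(I-\Pi)$, so
$$\mathrm{df}(\lambda,S)\le g+\frac{\|X_S(I-\Pi)\|_F^2}{\lambda\gamma}\le g+\frac{nq(1-r)}{\lambda\gamma}.$$
If the optimizing $\lambda$ lies in the allowed range, Corollary 1 gives
$$\frac1nE\|X(\hat\beta-\beta)\|^2\le C\Big\{\frac{\sigma^2g\log p}n+\sigma\sqrt{\frac{q(1-r)\,\beta^{\mathrm T}L\beta\,\log p}{n\gamma}}\Big\}.$$
The first term counts modules. The second decreases as the correlation grows.

### 4.2 Separable sparsity penalties

**Proposition 1.** *Let $X=I_p$, $\sigma=1$ and $p=2m$. Join all pairs among the first $m$ vertices with unit weights, and leave the others isolated. Let $\beta_j=1/4$ for $j\le m$ and $\beta_j=0$ otherwise. With probability tending to one, every global minimizer $\hat b$ of (1) satisfies*
$$\|\hat b-\beta\|^2\ge10^{-4}m,$$
*for every $\lambda\ge0$ and every common penalty $\rho_j=\rho\ge0$ with $\rho(0)=0$.*

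Here $\beta^{\mathrm T}L\beta=0$ and $\mathrm{df}(1,S)\le2$, so Corollary 1 gives risk $O(\log p)$. SLS and the network-constrained lasso lose a factor $p/\log p$ under any tuning.

### 4.3 Penalties that link three coefficients

**Proposition 2.** *Let $X=I_p$ and $p=2m+1$. Replace $b^{\mathrm T}Lb$ by $\sum_{i\le m}(b_i+b_{m+i}-b_p)^2$. There is a set of vectors $\beta$, each with zero penalty and $\mathrm{df}(p,\operatorname{supp}\beta)\le2$, on which every estimator has maximum risk at least $\sigma^2p/C$.*

Thus the theorems depend on the pairwise form of the Laplacian.

## 5. SUMMARY

For every design and signed graph, choosing the support and adaptive weights of a Laplacian fit costs $O(\log p)$ per effective degree of freedom. This gives a selection criterion that remains valid after an arbitrary search, and an oracle inequality without eigenvalue or signal strength conditions. The results concern prediction at the observed design, and the constants are not optimized. We have not determined when the global minimum of (2) can be approximated efficiently.

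## APPENDIX

### A.1 Reductions and notation

It suffices to prove the following statement for $\sigma=\lambda=1$. Here $p_0\ge100$ is a large absolute constant.

**Proposition 3.** *Suppose the edge weights $c_{ij}=a_{ij}$ are nonnegative, $p\ge p_0$, $n\le p$, $1\le k\le p$ and $x\ge0$. With probability at least $1-e^{-x}$, every positive rational $w$ with $\mathrm{df}(1,w)\le k$ satisfies $\epsilon^{\mathrm T}H_{1,w}\epsilon\le C(k\log p+x)$.*

*Proof of Theorem 1 from Proposition 3.* For positive finite weights, let $W=\operatorname{diag}(w)$. Then
$$H_{\lambda,w}=M(I+M)^{-1},\qquad M=X(\lambda L+W)^{-1}X^{\mathrm T}.$$
Every other hat matrix is a limit of those with positive rational weights.

For a signed graph, replace each vertex $j$ by two vertices $(j,s)$, $s=\pm1$, with weight $w_j$ and column $sX_j/\sqrt2$. Join $(i,s)$ to $(j,s\operatorname{sign}a_{ij})$ with weight $|a_{ij}|$. The new Laplacian acts as $L$ on vectors that are odd in $s$, so $M$ is unchanged.

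Restricting to the column space gives $n\le p$. Adding isolated vertices with zero columns gives $p\ge p_0$. Finally, $H_{\lambda,w}\preceq H_{\lambda',w}\preceq2H_{\lambda,w}$ when $\lambda'\le\lambda\le2\lambda'$. A union bound over $O(p)$ dyadic values of $\lambda$ and over $k$ completes the proof. □

From now on $\lambda=1$. For a vector-valued function $\phi$ on the vertices, define
$$\mathcal E(\phi)=\sum_{i<j}c_{ij}\|\phi(i)-\phi(j)\|^2+\sum_iw_i\|\phi(i)\|^2 .$$
Put $U(i)=X(L+W)^{-1}e_i$. Then
$$X_i=\sum_jc_{ij}\{U(i)-U(j)\}+w_iU(i).\tag{5}$$
For $Q\succeq0$ and $b\in\mathbb R^p$, we also have
$$\mathcal E(Q^{1/2}U)=\sum_i\langle X_i,QU(i)\rangle=\operatorname{tr}(QM),\qquad Xbb^{\mathrm T}X^{\mathrm T}\preceq\mathcal E(b)M.\tag{6}$$

For $t\in[1,\infty]$, define
$$N_t=(I+M/t)^{-1},\qquad d_t=\operatorname{tr}(I-N_t),\qquad\ell_t=\log\det(I+M/t).$$
Thus $d_1=\mathrm{df}$, $\operatorname{tr}(N_tM)=td_t$ for finite $t$, and $\ell_t-\ell_{t'}=\int_t^{t'}d_u\,du/u$.

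To *remove* a subspace $V$ means to replace $\mathbb R^n$ by $V^\perp$ and $X$ by $P_{V^\perp}X$. A superscript $V$ marks the resulting objects, with matrices extended by zero on $V$. We use three standard facts.

- **(F1)** By interlacing, removal does not increase $\operatorname{tr}M$, $d_t$, or $\ell_t-\ell_{t'}$ for $t<t'$.
- **(F2)** By Cramer's rule, removing a unit vector $v$ decreases $\ell_t$ by $-\log(v^{\mathrm T}N_tv)$.
- **(F3)** By the Schur complement formula, $N_t^V\preceq N_t$. Hence $H\preceq P_V+M^V$.

### A.2 A crude dictionary

A *cluster* is a connected component of the graph with edges $\{c_{ij}\ge u\}$, for some $u>0$. Clusters are nested or disjoint, so there are at most $2p$. They include the singletons and do not depend on $w$.

**Lemma 1.** *Let $M\ne0$, $N\succ0$ and $Q\succeq0$. For some cluster $J$, the vector $v=X1_J$ is nonzero and*
$$\frac{v^{\mathrm T}Qv}{v^{\mathrm T}Nv}\ge\frac{\operatorname{tr}(QM)}{4p^5\operatorname{tr}(NM)}.$$

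*Proof.* Fix $b\in\mathbb R^p$. Let $m(J)$ be the point of $[\min_Jb,\max_Jb]$ nearest to zero. Let $J^+$ be the smallest cluster strictly containing $J$, with $m(J^+)=0$ if there is none. Put $\alpha_J=m(J)-m(J^+)$. Then $b=\sum_J\alpha_J1_J$, and $|\alpha_J|\le|b_j|$ for $j\in J$.

If $c>0$ is the largest weight of an edge leaving $J$, then $J^+$ is connected by edges of weight at least $c$. Summing along a path gives $c\alpha_J^2\le p\,b^{\mathrm T}Lb$. In all cases it follows that $\alpha_J^2\mathcal E(1_J)\le p^3\mathcal E(b)$.

Put $v_J=X1_J/\mathcal E(1_J)^{1/2}$. By Cauchy–Schwarz,
$$\langle z,Xb\rangle^2\le2p^4\mathcal E(b)\sum_J\langle z,v_J\rangle^2\quad\text{for all }z.$$
Maximizing over $b$ gives $M\preceq2p^4\sum_Jv_Jv_J^{\mathrm T}$. By (6), $\sum_Jv_Jv_J^{\mathrm T}\preceq2pM$. Take traces against $Q$ and $N$, respectively, and compare the two sums. □

### A.3 Joining the flows of independent copies

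Let $\omega$ have law $\pi$. Attach to each $\omega$, measurably, the following objects:

- positive weights $w_\omega$, with the associated $\mathcal E_\omega$, $U_\omega$ and $M_\omega$;
- an $n\times n$ matrix $Q_\omega\succ0$, with norm $\|z\|_\omega^2=z^{\mathrm T}Q_\omega z$;
- an $n\times d$ matrix $S_\omega$;
- an $\mathbb R^d$-valued function $\phi_\omega$ on the vertices, with $\mathcal E_\omega(\phi_\omega)\le1$.

Let $m\ge1$. Let $T_0,\dots,T_m$ be matrices that depend on $(\omega_0,\dots,\omega_m)$ and sum to $I$. For a function $\zeta(\omega)\in[0,1]$ with $Z=E_\pi\zeta^2>0$, put
$$\nu=\zeta^2\pi/Z,\qquad\mu=Z\,\nu^{\otimes(m+1)}.$$
Every marginal of $\mu$ equals $\zeta^2\pi$.

**Lemma 2.** *Let $\tau,\eta>0$. Suppose $\operatorname{tr}(Q_\omega M_\omega)\le\tau$, $\|M_\omega\|\le p^{12}\tau$ and $\|S_\omega\|\le p^6\eta$ for all $\omega$. Suppose that, for all $\zeta$ and $l$ and all families with $\|D_\omega\|_\omega\le1$ and $\|g_\omega\|\le1$, the function $F=\langle T_lD_{\omega_l},S_{\omega_0}g_{\omega_0}\rangle$ satisfies*
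$$\int\big(E_\nu[F^2\mid\omega_0,\omega_l]-\eta^2\big)_+\,d\mu\le\eta^2p^{-10}.\tag{7}$$
*Then*
$$E_\pi\sum_i\langle X_i,S_\omega\phi_\omega(i)\rangle\le Cm^{3/2}\eta\sqrt\tau.\tag{8}$$

*Proof.* **Step 1: reduction to polynomially many scales.** Call $v>0$ *regular* if it is within a factor $p^8$ of some finite number of the form $c_{ij}^{-1/2}$ or $\sqrt\tau/\|X1_J\|$, with $J$ a cluster. This notion does not depend on $\omega$. We modify each $\phi=\phi_\omega$ until all its nonzero values have regular norm.

Suppose $\mathcal E(\phi)\le4$ and $v=\|\phi(j)\|>0$ is not regular. Let $J$ be the component of $j$ at threshold $v^{-2}$. It is connected by edges of weight above $p^{16}v^{-2}$, and the edges leaving it have weight below $p^{-16}v^{-2}$. Therefore
$$\|\phi(i)-\phi(j)\|\le v/2\le\|\phi(i)\|\quad\text{for }i\in J.$$
It follows that $\mathcal E(v1_J)\le17$, and (6) gives $v\|X1_J\|\le5p^6\sqrt\tau$. Since $v$ is not regular, in fact $v\|X1_J\|\le p^{-8}\sqrt\tau$.

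Replace $\phi$ by $\phi-\phi(j)1_J$. The sum in (8) changes by at most $p^{-2}\eta\sqrt\tau$. The vertex part of the energy does not increase, so $\mathcal E(\phi)^{1/2}$ increases by at most $p^{-7}$. A new zero is created and old zeros are kept. Hence there are at most $p$ replacements, and $\mathcal E(\phi)\le4$ throughout.

We may thus assume that $\mathcal E_\omega(\phi_\omega)\le4$ and that all nonzero norms are regular.

**Step 2: cutoffs.** For $h\in\mathbb Z$, let
$$\chi_h(v)=\cos\{\tfrac\pi2(\log_2v-h)\}\quad\text{on }[2^{h-1},2^{h+1}],$$
and let $\chi_h=0$ elsewhere. Then $\sum_h\chi_h(v)^2=1$ for $v>0$, and
$$\sum_h4^h\{\chi_h(v)-\chi_h(v')\}^2\le100(v-v')^2.\tag{9}$$
Put $\zeta_{hi}(\omega)=\chi_h(\|\phi_\omega(i)\|)$. By Step 1, at most $p^3$ values of $h$ occur.

Let $\mu_{hi}$ be the measure associated with $\zeta_{hi}$. Let $s_{hi}$ be the square root of its density with respect to $\pi^{\otimes(m+1)}$, with both set to zero if $Z=0$. Below, $\|\cdot\|_2$ is the $L^2$ norm for $\pi$ or its powers. We have $s_{hi}=\|\zeta_{hi}\|_2^{-m}\zeta_{hi}^{\otimes(m+1)}$. Since $1-u^{m+1}\le(m+1)(1-u)$ on $[0,1]$,
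$$\|s_{hi}-s_{hj}\|_2^2\le(m+1)\|\zeta_{hi}-\zeta_{hj}\|_2^2.\tag{10}$$

For families $D,g$ of arbitrary size, put $Y=\|D_{\omega_l}\|_{\omega_l}\|g_{\omega_0}\|$. Normalizing them in (7) gives
$$\|F\|_{L^r(\mu)}\le\eta\|Y\|_{L^r(\mu)}+\eta p^{-5}\|Y\|_{L^\infty(\mu)},\qquad r=1,2.\tag{11}$$

**Step 3: summation by parts.** The left side of (8) equals
$$\sum_{l=0}^m\sum_{h,i}\int\langle T_lX_i,S_{\omega_0}\phi_{\omega_0}(i)\rangle\,d\mu_{hi}.$$
Fix $l$ and expand $X_i$ by (5), using the weights of $\omega_l$. This produces vertex terms and edge terms. We first bound them using only the first term of (11).

On the support of $\mu_{hi}$ we have $\|\phi_{\omega_0}(i)\|\le4\|\phi_{\omega_l}(i)\|$. So the vertex terms contribute at most
$$4\eta E_\pi\sum_iw_{\omega,i}\|U_\omega(i)\|_\omega\|\phi_\omega(i)\|\le8\eta\sqrt\tau .$$

For an edge $ij$, put
$$D_\omega=U_\omega(i)-U_\omega(j),\qquad u_{ij}=\|D_\omega\|_\omega,\qquad v_{ij}=\|\phi_\omega(i)-\phi_\omega(j)\|.$$
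Writing $\phi=\phi_{\omega_0}$, its term at level $h$ is
$$c_{ij}\,E_{\pi^{\otimes(m+1)}}\big\langle T_lD_{\omega_l},S_{\omega_0}\{s_{hi}^2\phi(i)-s_{hj}^2\phi(j)\}\big\rangle .$$
The expression in braces equals
$$s_{hi}s_{hj}\{\phi(i)-\phi(j)\}+(s_{hi}-s_{hj})\{s_{hi}\phi(i)+s_{hj}\phi(j)\}.$$
For the first part, use $2s_{hi}s_{hj}\le s_{hi}^2+s_{hj}^2$ and (11) with $r=1$. For the second, use Cauchy–Schwarz, (10), and (11) with $r=2$, noting that $\|\phi(i)\|\le2^{h+1}$ where $s_{hi}>0$. The edge term is then at most
$$C\sqrt m\,\eta\,c_{ij}\sum_{z\in\{i,j\}}\|\zeta_{hz}u_{ij}\|_2\Big\{\|\zeta_{hz}v_{ij}\|_2+2^h\|\zeta_{hi}-\zeta_{hj}\|_2\Big\}.$$
For each $\omega$, we have $\sum c_{ij}u_{ij}^2\le\tau$ by (6), and $\sum c_{ij}v_{ij}^2\le4$. By Cauchy–Schwarz and (9), the sum over edges and levels is at most $C\sqrt m\,\eta\sqrt\tau$.

The same pointwise energy bounds show that the second term of (11) adds at most $C\sqrt m\,\eta p^{-5}\sqrt\tau$ for each pair of a level and an edge or vertex. There are at most $p^5$ such pairs. Summing over $l$ proves (8). □

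### A.4 Finding shared directions

Let $\Lambda=\lceil\log p\rceil$, and let $C_1\ge4$ be a sufficiently large absolute constant.

**Lemma 3.** *Let $1\le R\le p^{11}$, $2/\Lambda\le\delta\le1/2$ and $m\ge2$, with $R\delta^{m-1}\le1$. Put $K=C_1m^6$. Let $1\le t<t'\le\infty$ and $\tau\ge k$. Suppose random weights with law $\pi$ always satisfy*
$$\operatorname{tr}M\le Rk,\qquad\operatorname{tr}(N_tM)\le\tau,\qquad\operatorname{tr}(N_{t'}M)\ge K\tau/2 .$$
*Then there is a nonrandom subspace $V$, with $\dim V\le\Lambda$, for which with probability at least $p^{-40}$ one of the following holds:*

*(i) $\ell_1-\ell_1^V\ge\delta\Lambda/2$;*

*(ii) $v^{\mathrm T}N_{t'}v\ge\sqrt K\,v^{\mathrm T}N_tv$ for some nonzero $v\in V$.*

*Proof.* Suppose there is no such subspace. We apply Lemma 2, with $2\tau$ in place of $\tau$, to
$$Q_\omega=N_{t,\omega}+I/R,\qquad S_\omega=N_{t',\omega}^{1/2},\qquad T_l=B^{-1}Q_{\omega_l},\qquad B=\sum_{l=0}^mQ_{\omega_l},$$
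and $\eta^2=13\sqrt K$. Only (7) needs checking. With $z=S_{\omega_0}g_{\omega_0}$, we have $\|z\|\le1$ and
$$F^2\le z^{\mathrm T}B^{-1}z\le R.\tag{12}$$
Thus (7) holds if $Z\le p^{-21}$. Assume $Z>p^{-21}$.

Start with $V=\{0\}$ and write $\Delta_\omega=P_{V^\perp}-N^V_{t,\omega}$. While some unit vector $v\perp V$ has $E_\nu v^{\mathrm T}\Delta_\omega v>\delta$, add it to $V$. By (F2) and $N_1\preceq N_t$, each addition lowers $E_\nu\ell_1^V$ by more than $\delta$. On the other hand, $\ell_1\le\operatorname{tr}M\le p^{12}$. So for $\dim V\le\Lambda$, our supposition gives
$$E_\nu(\ell_1-\ell_1^V)\le\delta\Lambda/2+p^{21}p^{-40}p^{12}<\delta\Lambda.$$
Hence the procedure stops with $\dim V<\Lambda$ and
$$E_\nu\Delta_\omega^2\preceq E_\nu\Delta_\omega\preceq\delta I.\tag{13}$$

Fix $\omega_0$ for which (ii) fails for this $V$. Then
$$|\langle z,v\rangle|\le K^{1/4}(v^{\mathrm T}N_{t,\omega_0}v)^{1/2}\quad\text{for }v\in V.$$
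Extend this functional from $V$ with the same norm. This gives $z=z'+z_0$, where $z'^{\mathrm T}N_{t,\omega_0}^{-1}z'\le\sqrt K$ and $z_0\perp V$. Since $N_t\preceq I$, we have $\|z_0\|\le2K^{1/4}$.

Given $\omega_0$ and $\omega_l$, at least $m-1$ other copies remain independent with law $\nu$. Call them $\omega'_1,\dots,\omega'_{m-1}$, and set $z_r=\Delta_{\omega'_r}z_{r-1}$. By (13), $E\|z_r\|^2\le4\sqrt K\delta^r$. Also,
$$z=z'+\sum_{r=1}^{m-1}N^V_{t,\omega'_r}z_{r-1}+z_{m-1},\qquad B\succeq N_{t,\omega_0}+\sum_{r=1}^{m-1}N^V_{t,\omega'_r}+I/R,$$
where the second relation uses (F3).

If $B\succeq\sum B_r$ with $B_r\succeq0$, and $z=\sum B_ru_r$, then Cauchy–Schwarz gives $z^{\mathrm T}B^{-1}z\le\sum u_r^{\mathrm T}B_ru_r$. Therefore
$$E_\nu[F^2\mid\omega_0,\omega_l]\le\sqrt K+4\sqrt K\Big(\sum_{r\ge0}\delta^r+R\delta^{m-1}\Big)\le\eta^2 .$$
The remaining $\omega_0$ have $\mu$-mass at most $p^{-40}$. Together with (12), this proves (7).

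Now take $\phi_\omega=S_\omega U_\omega/\{\operatorname{tr}(N_{t',\omega}M_\omega)\}^{1/2}$. By (6) and (8),
$$\sqrt{K\tau/2}\le Cm^{3/2}K^{1/4}\sqrt\tau.$$
This is impossible when $C_1$ is large. □

**Lemma 4.** *Suppose random weights always satisfy $d_1\le k$. There is a nonrandom subspace $V$, with $\dim V\le Ck\log p$, such that $\operatorname{tr}M^V\le Ck$ with probability at least $p^{-Ck}$.*

*Proof.* For $K\ge4$, call an outcome *$K$-reduced* if
$$d_{K^j}\le k2^{-j}\ \text{ for all }j\ge0,\qquad\operatorname{tr}M\le Kk.$$
The first condition implies $\ell_1\le2k\log K$. Give every other outcome a type.

- It has type $j$ if $j\ge0$ is the least index with $d_{K^{j+1}}>k2^{-j-1}$. Put $(t,t')=(K^j,K^{j+1})$ and $\tau=k(K/2)^j$.
- It has type $\infty$ if only the trace condition fails. Put $(t,t')=(1,\infty)$ and $\tau=k$.

In both cases, $\operatorname{tr}(N_tM)\le\tau$ and $\operatorname{tr}(N_{t'}M)\ge K\tau/2$.

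Consider any sequence of removals for one outcome. A removal satisfying (ii) for the current type lowers $\ell_t-\ell_{t'}$ by at least $\frac12\log K$, by (F1) and (F2). This difference is nonnegative and never increases. It is at most $k2^{-j}\log K$ at type $j$, and at most $2k\log K$ at type $\infty$. So the number of such removals is at most
$$\sum_{j\ge0}2k2^{-j}+4k=8k.\tag{14}$$

We run three rounds, each with its own $K$. If at least half of the current probability is $K$-reduced, we condition on that event and end the round. Otherwise we condition on its complement, take the step described below, and repeat.

*Round 1.* Take $K=K_1=64p^{10}$. By Lemma 1, every remaining outcome satisfies (ii) for one of the at most $2p$ lines spanned by a vector $X1_J$. Condition on the most likely line and remove it. By (14), there are at most $8k$ steps.

*Rounds 2 and 3.* Let $R$ be the previous value of $K$, so that $\operatorname{tr}M\le Rk$ and $\ell_1\le2k\log R$. Use the following parameters.

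| Round | $R$ | $\delta$ | $m$ | $K=C_1m^6$ |
|---|---|---|---|---|
| 2 | $K_1$ | $1/2$ | $\lceil\log_2K_1\rceil+1$ | $K_2\le\Lambda^7$ |
| 3 | $K_2$ | $\Lambda^{-1/2}$ | $15$ | $K_3=15^6C_1$ |

They meet the requirements of Lemma 3 when $p\ge p_0$. Since $d_t\le Rk/t$, at most $\log_2R+2\le p$ types occur. Condition on the most likely type. Then apply Lemma 3, condition on its event, and remove its subspace.

For any surviving outcome, (ii) occurs at most $8k$ times in a round. Alternative (i) occurs at most $4k\log R/(\delta\Lambda)\le Ck$ times.

Altogether there are at most $Ck$ steps. Each keeps a fraction at least $p^{-42}$ of the probability and removes at most $\Lambda$ dimensions. Each subspace is determined by a conditional law, so it is nonrandom. At the end, $\operatorname{tr}M^V\le K_3k$. □

### A.5 Proofs of the main results

*Proof of Proposition 3.* If $x>p$, use $H\preceq I$ and a chi-square tail bound. Assume $x\le p$.

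Suppose that, with probability greater than $e^{-x}$, some admissible weights satisfy
$$\epsilon^{\mathrm T}H\epsilon>C_*(k\log p+x).\tag{15}$$
Choose the first such weights in a fixed enumeration. Intersect the event with $\{\|\epsilon\|^2\le10p\}$, which leaves probability at least $e^{-x}/2$. Apply Lemma 4 to the conditional law. We obtain a smaller event $\mathcal A$ and a fixed subspace $V$ such that
$$P(\mathcal A)\ge e^{-x'},\qquad\dim V\le x',\qquad\operatorname{tr}M^V\le Ck\ \text{ on }\mathcal A,$$
where $x'=x+Ck\log p$.

Put $\eta^2=26\log p$. While some unit vector $v\perp V$ satisfies
$$P(|\langle\epsilon,v\rangle|>\eta\mid\mathcal A)\ge p^{-12},$$
intersect $\mathcal A$ with this event and add $v$ to $V$. After $s$ steps, independence of the orthogonal Gaussian coordinates gives
$$e^{-x'}p^{-12s}\le P(\mathcal A)\le p^{-13s}.$$
Thus $s\log p\le x'$. At termination, $P(\mathcal A)\ge e^{-13x'}$ and $\dim V\le2x'$.

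Apply Lemma 2 on $V^\perp$, with $\omega=\epsilon$ and $\pi=P(\cdot\mid\mathcal A)$. Take
$$m=d=1,\quad T_0=0,\quad T_1=I,\quad Q_\omega=I,\quad S_\omega=P_{V^\perp}\epsilon,\quad\tau=Ck.$$
For $l=0$ we have $F=0$. For $l=1$ we have $F^2\le10p$. Fixing $\omega_1$ fixes $D_{\omega_1}$, so the stopping rule gives $\mu(|F|>\eta)\le p^{-12}$. Hence (7) holds.

Take $\phi_\omega(i)=\langle\epsilon,U^V_\omega(i)\rangle/(\epsilon^{\mathrm T}M^V_\omega\epsilon)^{1/2}$, or zero if the denominator vanishes. Then (8) gives
$$E_\pi(\epsilon^{\mathrm T}M^V\epsilon)^{1/2}\le C\sqrt{k\log p}.$$
Gaussian concentration gives
$$E_\pi\|P_V\epsilon\|\le\sqrt{\dim V}+\sqrt{2\log(1/P(\mathcal A))}\le C\sqrt{x'}.$$
By (F3), $E_\pi(\epsilon^{\mathrm T}H\epsilon)^{1/2}\le C\sqrt{k\log p+x}$. None of these constants depends on $C_*$. For large $C_*$, this contradicts (15). □

*Proof of Theorem 2.* Append $f$ to $X$ as an isolated predictor with weight zero, and let $H^+$ be the resulting hat matrix. For every $u$,
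$$u^{\mathrm T}(I-H^+)u=\min_t\,(u-tf)^{\mathrm T}(I-H)(u-tf).$$
So $H^+-H$ is positive semidefinite with rank and norm at most one. Hence $\operatorname{tr}H^+\le\mathrm{df}+1$. Moreover,
$$\epsilon^{\mathrm T}H^+\epsilon=\sup_{b,t}\big\{2\langle\epsilon,Xb+tf\rangle-\|Xb+tf\|^2-\operatorname{pen}_{\lambda,w}(b)\big\}.$$
Evaluating at $\pm(b,-1)/2$ gives
$$2|\langle\epsilon,Xb-f\rangle|\le\tfrac12\{\|Xb-f\|^2+\operatorname{pen}_{\lambda,w}(b)\}+2\epsilon^{\mathrm T}H^+\epsilon .$$
The left side is the left side of (3). Theorem 1 for the enlarged design proves (3) when $C_0$ is large. Applying (3) to the selected triple and to any competitor gives (4). □

*Proof of Corollary 1.* Integrate (4) over $x$. For (a), take $b=\beta$ and the weights of $S$. For (b), the prior covariance of $f$ is $\sigma^2M$, so its posterior covariance is $\sigma^2H$. Minimizing $\mathcal R$ over $b$ gives $f^{\mathrm T}(I-H)f+\kappa\,\mathrm{df}$. The prior mean of the first term is $\sigma^2\mathrm{df}$. □

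*Proof of Proposition 1.* With probability tending to one, at least $m/10$ isolated vertices have $y_j\in[1,2]$, and
$$\sum_{j\le m}(1-y_j)\ge m/2,\qquad\sum_{j\le m}(1-y_j)^2\le4m.$$
Suppose $\|\hat b-\beta\|^2<10^{-4}m$. Then one of those isolated vertices has $|\hat b_j|\le0.032$. Optimality in that coordinate gives $u^2+\rho(u)\ge2u-0.13$ for all $u\ge0$.

Setting the first $m$ coordinates to zero cannot lower (1). Hence
$$0\ge\sum_{j\le m}\{2\hat b_j(1-y_j)-0.13\}\ge2(m/8-0.02m)-0.13m>0,$$
which is a contradiction. □

*Proof of Proposition 2.* Let $\beta_p=\sigma$, and let each pair $(\beta_i,\beta_{m+i})$ be $(\sigma,0)$ or $(0,\sigma)$. The penalty vanishes. Its restriction to the support is the Laplacian of a star, whose positive eigenvalues are at least one. Thus $\mathrm{df}\le1+m/(1+p)\le2$.

Under the uniform prior, the pairs form $m$ independent problems, each with two Gaussian means at distance $\sqrt2\sigma$. Each has Bayes risk at least $\sigma^2/C$. Summing proves the claim. □
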